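# Cramér-type and Berry-Esséen bounds for the kernel density estimator under a slowly φ-mixing sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{X_n\}_{n\ge1}$ be an identically distributed, possibly nonstationary, φ-mixing sequence with a bounded density $f$ and $\sum_j\varphi^{1/2}(2^j)<\infty$. Let $f_n(x)$ be the kernel estimator with a bounded integrable kernel and bandwidth $h\le1$. Suppose that $nh$ is large and $nh\operatorname{Var}f_n(x)$ is bounded away from zero. We bound the relative error in the normal approximation of the tails of the standardized estimator at all levels $0\le t\le c\sqrt{nh}$. If $\sum_k\varphi(k)/\sqrt k<\infty$, the logarithm of the ratio of the tails is $O((1+t)^3/\sqrt{nh})$, as for independent data. In general we obtain an exponentially weighted Berry-Esséen bound of order $(nh)^{-1/2}+n^{-1/2}\sum_{k\le n}\varphi(k)/\sqrt k$. For a nonnegative kernel, small $h$, and $f$ continuous and positive at $x$, this is the exact worst-case order for every admissible mixing rate. The relative bound then has the exact worst-case order for every polynomial mixing rate.

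**MSC:** 62G07; 60F05; 60F10

**Keywords:** kernel density estimation; Berry-Esséen bound; Cramér-type moderate deviations; φ-mixing sequence

## 1 Introduction

Pointwise inference about the common density $f$ of $X_1,\dots,X_n$ usually rests on the approximate normality of the kernel estimator. For a kernel $K$, a bandwidth $h=h_n$ and a fixed $x$, put

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad T_n=\frac{f_n(x)-Ef_n(x)}{\sqrt{\operatorname{Var}f_n(x)}}.$$

A Berry-Esséen bound controls the absolute error of the approximation. At small significance levels one needs the relative error. We study both errors for a φ-mixing sample. Write $\mathcal F_m^n=\sigma(X_i,\,m\le i\le n)$, and let $\varphi(k)\in[0,1]$ be any nonincreasing sequence tending to zero such that

$$|P(B\mid A)-P(B)|\le\varphi(k)\quad\text{for } m\ge1,\ A\in\mathcal F_1^m,\ P(A)>0,\ B\in\mathcal F_{m+k}^\infty. \tag{1.1}$$

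Yang and Hu [1] proved that $\sup_t|P(T_n\le t)-\Phi(t)|=O(n^{-1/6}\log n\log\log n)$ when $\varphi(k)=O(k^{-18/5})$, $h\ge cn^{-16/69}$ and the variance is nondegenerate. Other limit theorems for $f_n$ under dependence are due to Zhao and Lin [2] and El Machkouri [3].

For ordinary partial sums, Rio [4] obtained the rate $n^{-1/2}$ for bounded stationary sequences with $\sum k\varphi(k)<\infty$. Without stationarity, Williams and Hafouta [5] obtained $n^{-1/2+\varepsilon}$ under sufficiently fast polynomial mixing. Hafouta and Leppänen [6] obtained $n^{-1/2}$ in the quadratic Wasserstein distance for bounded summands with $\sum k^2\varphi(k)<\infty$.

Less is known about the tails. Dedecker *et al.* [7] proved a moderate deviation principle, on the logarithmic scale, for bounded stationary sequences with $\sum\varphi(k)/\sqrt k<\infty$. Fan [8] derived relative error bounds for bounded stationary sequences by martingale approximation. The classical relative error $(1+t^3)/\sqrt n$ is known for bounded exponentially φ-mixing Markov chains (Saulis and Statulevičius [9]). Jirak [10] recently proved it for stationary functions of independent innovations, under polynomial decay of physical dependence coefficients. To our knowledge, it has not been obtained from polynomial φ-mixing alone.

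In this paper we assume only $\sum_j\varphi^{1/2}(2^j)<\infty$, boundedness conditions on $f$ and $K$, and a nondegenerate variance. Theorem 3.1 bounds the relative error for $0\le t\le c\sqrt{nh}$ and gives a nonuniform Berry-Esséen bound. Under the hypotheses of [1] it gives

$$\Big|\log\frac{P(T_n>t)}{1-\Phi(t)}\Big|\le C\frac{(1+t)^3}{\sqrt{nh}}$$

in this range. For $h=n^{-\vartheta}$ with $0<\vartheta<1$, the same bound holds as soon as $\varphi(k)=O(k^{-(1-\vartheta)/2})$. Theorem 3.2 treats normalization by the limiting variance under additional conditions on the densities. Theorem 3.3 gives worst-case lower bounds for nonnegative kernels. The assumptions and lemmas are in Section 2, and the theorems are in Section 3.

Below, $c,C,c_1,C_1,\dots$ are positive constants that do not depend on $n$, $h$ or $t$, and $c,C$ may change from line to line. We write $\bar\Phi=1-\Phi$. The variable $Z$ is standard normal and independent of everything else. Intervals of indices consist of integers, $|I|$ is the cardinality of $I$, and $Y_I=\sum_{i\in I}Y_i$. A *dyadic* number is one of $1,2,4,\dots$.

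## 2 Some assumptions and lemmas

We use the following conditions.

(A₁) The $X_i$ have a common bounded density $f$. The kernel $K$ is bounded and integrable, with $\int K^2>0$.

(A₂) Inequality (1.1) holds and $\sum_{j\ge0}\varphi^{1/2}(2^j)<\infty$.

(A₃) $0<h\le1$ and $nh\operatorname{Var}f_n(x)\ge\sigma_1^2$ for a constant $\sigma_1>0$.

Condition (A₂) allows, for example, $\varphi(k)=O((\log k)^{-3})$. The next condition is needed only in Theorem 3.2, and it follows from the hypotheses of [1, Theorem 3.2].

(A₄) $f$ is Lipschitz, $f(x)>0$ and $\int|u|K^2(u)\,du<\infty$. For $i\ne j$, the pair $(X_i,X_j)$ has a density $f_{ij}$ with $|f_{ij}(y,y')-f(y)f(y')|\le M_0$.

We shall use Ibragimov's inequality [11, Section 20]: if $U$ is $\mathcal F_1^m$-measurable and $V$ is $\mathcal F_{m+k}^\infty$-measurable, then

$$|\operatorname{Cov}(U,V)|\le2\varphi^{1/2}(k)\|U\|_2\|V\|_2. \tag{2.1}$$

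The first two lemmas are of a standard kind. We prove them in the form needed.

**Lemma 2.1** *Let $\eta_1,\dots,\eta_r$ be centered, with $E\eta_i^2\le v$ and φ-mixing coefficients $\phi(\cdot)$. Put $\Theta=\sum_{l\ge0}\phi^{1/2}(2^l+1)$. Then*

$$\Big|E\Big(\sum_i\eta_i\Big)^2-\sum_iE\eta_i^2-2\sum_{i<r}E\eta_i\eta_{i+1}\Big|\le3rv(e^{8\Theta}-1).$$

*Proof* Call $((j-1)2^l,j2^l]$ an interval of level $l$. Each pair $(i,i')$ with $i'\ge i+2$ lies in exactly one product $A\times B$ in which $A$ and $B$ have the same level, are not adjacent, and have adjacent parents. Put $\eta_i=0$ for $i>r$. The expression to be bounded is then

$$2\sum_{l:\,2^l<r}\ \sum_{(A,B)\text{ of level }l}E\eta_A\eta_B. \tag{2.2}$$

At level $l$ at most $2r2^{-l}$ pairs contribute, and each is separated by at least $2^l$ indices.

Let $V_l=\max_{|I|\le2^l}E\eta_I^2/(2^lv)$ and $a_l=8\phi^{1/2}(2^l+1)$. By (2.1), the modulus of (2.2) is at most $rv\sum_{2^l<r}a_lV_l$. The same estimate for subintervals gives $V_L\le3+\sum_{l<L}a_lV_l$. By induction, $3+\sum_{l<L}a_lV_l\le3\prod_{l<L}(1+a_l)\le3e^{8\Theta}$. □

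**Lemma 2.2** *Let $Y_i$ be a centered function of $X_i$ with $|Y_i|\le1$. Let $I=(a,b]$ and $s\ge1$, and suppose $\|Y_J\|_2\le s$ for all intervals $J\subset I$. Then, with $c$ depending only on $\varphi(\cdot)$,*

$$P(|Y_I|>ys\mid\mathcal F_1^a)\le3e^{-cy},\qquad y\ge0.$$

*Proof* Choose $q$ with $\varphi(q)\le1/8$ and put $u=(q+3)s$. Discarding $q-1$ terms and using Chebyshev's inequality, we get

$$P(|Y_{(k,b]}|>u\mid\mathcal F_1^k)\le\tfrac18+\tfrac19\le\tfrac14,\qquad a\le k\le b.$$

Conditioning at the first $j$ with $|Y_{(k,j]}|>2u$, as in Ottaviani's inequality, gives $P(\max_{k<j\le b}|Y_{(k,j]}|>2u\mid\mathcal F_1^k)\le1/3$. Restarting at the successive passage times, we obtain $P(|Y_I|>r(2u+1)\mid\mathcal F_1^a)\le3^{-r}$ for $r=1,2,\dots$. □

The remaining lemmas concern centered variables $\xi_1,\dots,\xi_N$, which will be block sums. Put $S_I=\sum_{j\in I}\xi_j$, $v_I=ES_I^2$ and $\mathcal G_a=\sigma(\xi_j,\,j\le a)$. Let $\mathcal Q_a$ be the set of measures $P(\cdot\mid G)$ with $G\in\mathcal G_a$ and $P(G)>0$. A bound on $|E_QW|$ for all $Q\in\mathcal Q_a$ is equivalent to the same almost sure bound on $|E(W\mid\mathcal G_a)|$. We assume the following.

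(B₁) $E_Q\exp(8|S_I|/\sqrt{|I|})\le2$ for all nonempty $I=(a,b]$ and all $Q\in\mathcal Q_a$.

(B₂) $v_I\ge c_0|I|$ for all intervals $I$.

(B₃) The φ-mixing coefficient of $(\xi_j)$ at lag $d$ is at most $\psi(d)$. Here $\psi$ is nonincreasing on $(0,\infty)$, $\psi=1$ on $(0,1]$, and $u^{2/3}\psi(u)$ is nondecreasing.

In Lemmas 2.3–2.5, constants depend only on $c_0$. By (B₁), $v_I\le|I|$. Also, for complex $z$ with $|\operatorname{Re}z|\sqrt{|I|}\le4$,

$$E_Q|e^{zS_I}|\le e^{|\operatorname{Re}z|\sqrt{|I|}},\qquad E_Q|e^{zS_I}-1|\le C|z|\sqrt{|I|}, \tag{2.3}$$

where the first bound comes from Jensen's inequality. Define

$$\varepsilon(m)=m^{-1/2}\int_0^m\psi(u)u^{-1/2}\,du.$$

Then $\varepsilon(m)$ is nonincreasing, $\sqrt m\,\varepsilon(m)$ is increasing, and

$$2\psi(m)\le\varepsilon(m)\le2,\qquad\sum_{w\le m,\ w\text{ dyadic}}\sqrt w\,\psi(w)\le2\sqrt m\,\varepsilon(m). \tag{2.4}$$

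Truncating unbounded functions of $S_I$ would cost a factor that grows as $\psi$ decreases. The next lemma avoids this loss by a self-improving estimate. The three-lines theorem is also used in [10], to pass to a tilted measure.

**Lemma 2.3** *Let $m$ be dyadic, $\zeta=z\sqrt m$ and $|\operatorname{Re}\zeta|\le1$. Let $A=(a,b]$ (possibly empty), $B=(b,b']$ with $|B|\le m$, and $Q\in\mathcal Q_a$. Put*

$$D(z)=E_Qe^{zS_B}-Ee^{zS_B},\qquad\Gamma_Q(z)=E_Qe^{z(S_A+S_B)}-E_Qe^{zS_A}E_Qe^{zS_B}.$$

*Then:*

(a) $|D(z)|\le C|\zeta|\psi(m)$ *if* $|A|\ge m-1$;

(b) $|\Gamma_Q(z)|\le C|\zeta|^2\psi(m)$ *if* $|A|\le4m$;

(c) $|D(z)|\le C(|\zeta|+|\zeta|^2)\varepsilon(m)$;

(d) $|Ee^{zS_B}-e^{z^2v_B/2}|\le C|\zeta|^3\varepsilon(m)$.

*Moreover, adjacent intervals $A,B$ of lengths at most $w$, where $w\ge1$, satisfy*

$$|\operatorname{Cov}(S_A,S_B)|\le Cw\psi(w). \tag{2.5}$$

*Proof* Let $H\ge1$ be the least constant for which (a) and (b) hold for all $m,z,A,B,Q$. It is finite. Indeed, (2.3) gives $|D|\le C|\zeta|$ and $|\Gamma_Q|\le CN|z|^2$, while $m\le N+1$ in (a) and $m\psi(m)\ge1$ in (b). We show that $H\le C\sqrt H$.

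*Step 1: a wider strip.* Let $d\le m$ be dyadic and $|A|\ge d-1$. We claim that, for $|\operatorname{Re}\zeta|\le2$,

$$|D(z)|\le CH(|\zeta|+|\zeta|^2)\sum_{d/4\le w\le m,\ w\text{ dyadic}}\sqrt{w/m}\,\psi(w). \tag{2.6}$$

For $m\le2$ this follows from (2.3). For $m\ge4$, cut $B$ from left to right into pieces $B_j$ of lengths $w_j=\min(2^{j-1}d,m/4)$, the last possibly shorter. At most four pieces have $w_j=m/4$. At least $w_j-1$ indices lie between $a$ and $B_j$. The union $B_{<j}$ of the earlier pieces has length at most $4w_j$, and $|\operatorname{Re}z|\sqrt{w_j}\le1$. Thus (a) and (b) apply at scale $w_j$ with constant $H$.

Let $D_j$ be the quantity $D$ for $B_1\cup\dots\cup B_j$, with $D_0=0$. With $\Gamma$ referring to the pair $(B_{<j},B_j)$,

$$D_j=D_{j-1}Ee^{zS_{B_j}}+E_Qe^{zS_{B_{<j}}}\big(E_Qe^{zS_{B_j}}-Ee^{zS_{B_j}}\big)+\Gamma_Q-\Gamma_P.$$

Hence

$$|D_j|\le e^{2\sqrt{w_j/m}}|D_{j-1}|+CH\big(|z|\sqrt{w_j}+|z|^2w_j\big)\psi(w_j).$$

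Since $\sum_j\sqrt{w_j/m}\le C$, this proves (2.6).

*Step 2: interpolation.* By (B₃), $\psi(w)\le(m/w)^{2/3}\psi(m)$ for $w\le m$. So (2.6) gives

$$|D|\le CH(1+|\zeta|)^2(m/d)^{1/6}\psi(m),\qquad|\operatorname{Re}\zeta|\le2.$$

On the imaginary axis, the definition of mixing gives $|D|\le2\psi(d)\le2(m/d)^{2/3}\psi(m)$.

Fix $\zeta_0$ with $|\operatorname{Re}\zeta_0|\le1$. Apply the three-lines theorem to $De^{(\zeta-\zeta_0)^2}$ between the lines $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=2\operatorname{Re}\zeta_0$. If the lines coincide, take the geometric mean of the two bounds. At $\zeta_0$ we obtain $|D|\le C\sqrt H(1+|\zeta_0|)(m/d)^{5/12}\psi(m)$. Since $D(0)=0$, Schwarz's lemma on $|\zeta|\le1$ improves this to

$$|D(z)|\le C\sqrt H\,|\zeta|(m/d)^{5/12}\psi(m),\qquad|\operatorname{Re}\zeta|\le1. \tag{2.7}$$

With $d=m$, this is (a) with constant $C\sqrt H$.

*Step 3: closing the estimate.* Let $|A|\le4m$. For dyadic $d$, put $b_d=\max(a,b-d+1)$ and

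$$U_d=e^{zS_{(a,b_d]}}-e^{zS_{(a,b_{2d}]}}.$$

Then $\sum_{d\le4m}U_d=e^{zS_A}-1$. Conditioning on $\mathcal G_{b_{2d}}$ and using (2.3) gives $E_Q|U_d|\le C|z|\sqrt d$. The variable $U_d$ is $\mathcal G_{b_d}$-measurable, and it vanishes unless $b-b_d=d-1$. So (2.7), with $\min(d,m)$ in place of $d$, yields

$$\begin{aligned}|\Gamma_Q|&\le2\sum_{d\le4m}E_Q|U_d|\,\big\|E(e^{zS_B}\mid\mathcal G_{b_d})-Ee^{zS_B}\big\|_\infty\\&\le C\sqrt H\,|\zeta|^2\psi(m)\sum_{d\le4m}(d/m)^{1/12}.\end{aligned}$$

The last sum is over dyadic $d$ and is bounded. Therefore $H\le C\sqrt H$, which proves (a) and (b). Part (c) follows from (2.6) with $d=1$ and from (2.4).

*Step 4: normal approximation.* Let $A,B$ be adjacent, of lengths at most a dyadic $w$, and put $\kappa=\operatorname{Cov}(S_A,S_B)$. By (b), the analytic function $\Gamma_P(z)/z^2$ is bounded by $Cw\psi(w)$ on $|\operatorname{Re}z|\le w^{-1/2}$. Its value at zero is $\kappa$. This proves (2.5), for general $w$ after rounding up. By Schwarz's lemma,

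$$|\Gamma_P(z)-\kappa z^2|\le C|z|^3w^{3/2}\psi(w)$$

on this strip. The same bound holds when $\Gamma_P(z)$ is replaced by

$$e^{z^2v_{A\cup B}/2}-e^{z^2(v_A+v_B)/2}=\kappa z^2\int_0^1e^{z^2(v_A+v_B+2\theta\kappa)/2}\,d\theta,$$

because $|e^{z^2v/2}-1|=|Ee^{z\sqrt vZ}-1|\le C|z|\sqrt w$ for $0\le v\le2w$.

Now fix $z$ as in (d), and let $e(w)=\max_{|I|\le w}|Ee^{zS_I}-e^{z^2v_I/2}|$. Taylor's formula gives $e(1)\le C|z|^3$. The preceding bounds and (2.3) give

$$e(2w)\le2\exp(\sqrt{w/m})\,e(w)+C|z|^3w^{3/2}\psi(w),\qquad2w\le m.$$

Divide by $2w$, iterate, and use (2.4). This proves (d). □

The next proof combines Lindeberg's replacement method with an induction on the Kolmogorov distance. This approach goes back to Bergström and was used for dependent variables by Bolthausen [12] and Rio [4]; see Jirak [13] for a nonuniform version. Here the blocks grow geometrically and the bound is conditional on the past. Write $\omega_m(y)=\exp\{-|y|/(2\sqrt m)\}$.

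**Lemma 2.4** *For every nonempty $I=(a,b]$ and $Q\in\mathcal Q_a$, the function $\Delta_I(y)=Q(S_I\le y)-\Phi(y/\sqrt{v_I})$ satisfies*

$$|\Delta_I(y)|\le C\varepsilon(|I|)\,\omega_{|I|}(y),\qquad y\in\mathbb R.$$

*Proof* We first record an inversion bound. Suppose $Ee^{|U|/\sqrt m}$ and $Ee^{|V|/\sqrt m}$ are finite, and

$$|Ee^{zU}-Ee^{zV}|\le\delta(|\zeta|+|\zeta|^3)\quad\text{for }\zeta=z\sqrt m,\ |\operatorname{Re}\zeta|=\tfrac12.$$

If $cm\le s^2\le m$, then $g(y)=P(U+sZ\le y)-P(V+sZ\le y)$ satisfies

$$|g(y)|+\sqrt m\,|g'(y)|\le C\delta\,\omega_m(y). \tag{2.8}$$

Indeed,

$$g(y)=-\frac1{2\pi i}\int e^{-zy+s^2z^2/2}\,(Ee^{zU}-Ee^{zV})\,\frac{dz}z$$

along either line $\operatorname{Re}\zeta=\pm1/2$, and we choose the sign to be that of $y$.

Let $H$ be the least constant for which the lemma holds for all $I$ and $Q$. It is finite, since (B₁) gives $|\Delta_I|\le C\omega_{|I|}$. Fix $I$ and $Q$, and put $M=|I|$, $\varepsilon=\varepsilon(M)$ and $R=\sqrt M\varepsilon\ge2$. We show that, for every $L\ge1$,

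$$|\Delta_I|\le C(L+H/L)\,\varepsilon\,\omega_M, \tag{2.9}$$

with $C$ independent of $L$. A sufficiently large fixed $L$ then gives $H\le C$.

Choose a dyadic $w_0\in[L^2R^2,2L^2R^2)$. If $w_0>M/8$, then $L\varepsilon>1/4$ and (2.9) is trivial. Otherwise, put $w_j=2^jw_0$ and define $p$ by $M/16<w_p\le M/8$. Starting at the right end of $I$, remove consecutive blocks $B_0,\dots,B_p$ of lengths $w_0,\dots,w_p$. For $0\le j\le p+1$, put

$$I_j=I\setminus\bigcup_{i<j}B_i,\qquad s_j^2=w_0+\sum_{i<j}v_{B_i},\qquad F_j(y)=Q(S_{I_j}+s_jZ\le y).$$

Then $|I_j|\ge3M/4$ and $c_0w_j\le s_j^2\le w_j$.

Every initial subinterval $J$ of $I$ with $|J|\ge M/2$ satisfies $|\Delta_J|\le2H\varepsilon\omega_M$. Let $w\le M/8$, and let $g$ be Lipschitz with $|g'|\le w^{-1/2}\omega_w$. Integration by parts gives

$$|E_Qg(y-S_J)-Eg(y-\sqrt{v_J}Z)|\le CH\varepsilon\,\omega_M(y). \tag{2.10}$$

The density of $\sqrt{v_J}Z$ is at most $CM^{-1/2}\omega_M$. So, in particular,

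$$E_Q\omega_w(y-S_J)\le C\big(\sqrt{w/M}+H\varepsilon\big)\omega_M(y). \tag{2.11}$$

We pass from $F_j$ to $F_{j+1}$ in two steps.

First, replace $S_{B_j}$ by an independent variable having its law under $P$. Let $A_j$ consist of the $w_j$ indices just before $B_j$, and condition on the past before $A_j$. By Lemma 2.3(a),(b), the conditional Laplace transform of $S_{A_j}+S_{B_j}$ changes by at most $C(|\zeta|+|\zeta|^2)\psi(w_j)$, where $\zeta=z\sqrt{w_j}$. Apply (2.8) at scale $w_j$, and then (2.11) with $J=I_{j+1}\setminus A_j$. The change in $F_j(y)$ is at most

$$C\psi(w_j)\big(\sqrt{w_j/M}+H\varepsilon\big)\omega_M(y).$$

Second, replace the independent variable by a centered normal one with the same variance. The difference is $E_Qg_j(y-S_{I_{j+1}})$, where

$$g_j(y)=P(S_{B_j}+s_jZ\le y)-\Phi(y/s_{j+1}).$$

Lemma 2.3(d) and (2.8) give $|g_j'|\le C\varepsilon(w_j)w_j^{-1/2}\omega_{w_j}$. By (2.10), the difference is within $CH\varepsilon\,\varepsilon(w_j)\,\omega_M(y)$ of $Eg_j(y-\sqrt{v_{I_{j+1}}}Z)$. In this last expression the total smoothing variance lies in $[cM,M]$. The bound in Lemma 2.3(d) is at most

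$$C|z|^3w_jR=C|z\sqrt M|^3\,\varepsilon\,w_j/M.$$

So (2.8) at scale $M$ bounds that expression by $C\varepsilon\,(w_j/M)\,\omega_M(y)$.

We have $\sum_{j\le p}\psi(w_j)\le\sum_{j\le p}\varepsilon(w_j)\le R\sum_jw_j^{-1/2}\le C/L$. Summing over $j$ and using (2.4), we get

$$|F_0-F_{p+1}|\le C(1+H/L)\,\varepsilon\,\omega_M.$$

Apply Lemma 2.3(c),(d) with $B=I_{p+1}$ and a dyadic $m\in[M,2M)$. By (2.8), $F_{p+1}(y)$ is within $C\varepsilon\omega_M(y)$ of $\Phi(y/\sqrt v)$, where $v=v_{I_{p+1}}+s_{p+1}^2$. Join $B_0,B_1,\dots,B_p,I_{p+1}$ in this order and use (2.5) and (2.4). This gives

$$|v-v_I-w_0|\le C\sum_{j\le p}w_j\psi(w_j)+CM\psi(M)\le CM\varepsilon.$$

Both $v$ and $v_I+w_0$ are of order $M$. Therefore

$$|E\Delta_I(y-s_0Z)|=\big|F_0(y)-\Phi\big(y/\sqrt{v_I+w_0}\big)\big|\le C(1+H/L)\,\varepsilon\,\omega_M(y). \tag{2.12}$$

It remains to remove the smoothing. Let $\delta=\sup|\Delta_I|/\omega_M$, and choose $y_0$ with $|\Delta_I(y_0)|\ge\delta\omega_M(y_0)/2$. Suppose $\Delta_I(y_0)\ge0$; the other case is symmetric. Distribution functions are monotone, so

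$$\Delta_I(y_0+u)\ge(\delta/2-Cs_0/\sqrt M)\,\omega_M(y_0),\qquad0\le u\le6s_0.$$

We have $s_0/\sqrt M\le\min(2L\varepsilon,8^{-1/2})$ and $E[e^{(3+|Z|)/5};|Z|>3]<0.1$. Hence

$$E\Delta_I(y_0+3s_0-s_0Z)\ge(\delta/4-CL\varepsilon)\,\omega_M(y_0).$$

Together with (2.12), this proves (2.9). □

To obtain a relative bound at level $t$, we apply Lemma 2.4 to about $(1+t)^2$ consecutive pieces of the sum.

**Lemma 2.5** *Let $t\ge0$, $\mu=N/(1+t)^2$ and $\gamma=\varepsilon(\mu)+\int_\mu^N\psi(u)u^{-1}du$. Put $S=S_{(0,N]}$ and $v=ES^2$. There is $c_1>0$ such that, if $\gamma\le c_1$, then*

$$\Big|\log\frac{P(S>t\sqrt v)}{\bar\Phi(t)}\Big|\le C(1+t)^2\gamma.$$

*Proof* Let $k=\lceil512(1+t)^2/c_0\rceil$. Since $\varepsilon(\mu)\ge2\min(1,\mu^{-1/2})$, we have $N\ge k$ when $c_1$ is small. Put $m=\lceil N/k\rceil$, so that $c\mu\le m\le\mu$. Cut $(0,N]$ into $k$ intervals $J_i$ with lengths in $[m/2,m]$, and set

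$$\eta_i=\frac{S_{J_i}}{2\sqrt m},\qquad W_i=\sum_{l\le i}\eta_l,\qquad\tau_i^2=E\eta_i^2,\qquad\tau^2=\sum_i\tau_i^2.$$

Then $c_0/8\le\tau_i^2\le1/4$ and $\tau\ge8(1+t)$. By Lemma 2.4, with $\delta=C\gamma$,

$$|P(\eta_i\le y\mid\eta_1,\dots,\eta_{i-1})-\Phi(y/\tau_i)|\le\delta e^{-|y|}. \tag{2.13}$$

Merging neighboring intervals in pairs repeatedly and using (2.5), we get

$$|v-4m\tau^2|\le Ckm\sum_{2^l<k}\psi(2^lm)\le Ckm\gamma.$$

Thus $\{S>t\sqrt v\}=\{W_k>y_*\}$, where $y_*=t'\tau$ and $|t'-t|\le Ct\gamma\le t/2$. It follows that $0\le y_*\le\tau^2/4$ and $|\log\bar\Phi(t')-\log\bar\Phi(t)|\le C(1+t)^2\gamma$. It suffices to prove

$$\big|\log\{P(W_k>y_*)/\bar\Phi(t')\}\big|\le Ck\delta. \tag{2.14}$$

Put $r_i^2=\sum_{l>i}\tau_l^2$ and $u_i(y)=Ee^{-|y-r_iZ|/2}$. Then $u_i(y+y')\le e^{|y'|/2}u_i(y)$ and $u_{i-1}(y)=Eu_i(y-\tau_iZ)$. Consequently $|u_i'|\le u_i/2$ and $u_i\le Cu_{i-1}$. Integration by parts and (2.13) give

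$$E[u_i(y-\eta_i)\mid\eta_1,\dots,\eta_{i-1}]\le(1+C\delta)\,u_{i-1}(y).$$

So $Eu_i(y_*-W_i)\le e^{Ck\delta}u_0(y_*)$ for all $i$. Moreover, since $y_*\le\tau^2/4$,

$$u_0(y_*)\le\tau^{-1}\Phi'(t')\int e^{-|y|/4}\,dy\le C\bar\Phi(t').$$

Let $p_i=P(W_i+r_iZ>y_*)$, so that $p_0=\bar\Phi(t')$ and $p_k=P(W_k>y_*)$. By (2.13),

$$|p_i-p_{i-1}|\le\delta Eu_i(y_*-W_{i-1})\le C\delta Eu_{i-1}(y_*-W_{i-1}).$$

Summing over $i$ gives $|p_k/p_0-1|\le Ck\delta e^{Ck\delta}$. This proves the upper bound in (2.14). It also proves the lower bound when $k\delta\le c_2$, for a small constant $c_2$.

Now let $k\delta>c_2$. By decreasing $c_1$, we may assume that $k$ exceeds any given constant. Let $\eta_i^-$ be independent, with distribution functions

$$G_i(y)=\inf_{u\ge y}\{\Phi(u/\tau_i)+\delta e^{-|u|}\},$$

and put $W^-=\sum_i\eta_i^-$. By (2.13), the conditional distribution function of $\eta_i$ is at most $G_i$. Replacing $\eta_k,\eta_{k-1},\dots$ in turn gives $P(W_k>y_*)\ge P(W^->y_*)$.

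We apply Cramér's change of measure to $W^-$. Since $0\le G_i(y)-\Phi(y/\tau_i)\le\delta e^{-|y|}$, we have $|Ee^{z\eta_i^-}-e^{z^2\tau_i^2/2}|\le C\delta$ for $|z|\le3/4$. Let $\Lambda(\lambda)=\log Ee^{\lambda W^-}$. By Cauchy's estimates, $\Lambda(\lambda)-\tau^2\lambda^2/2$ and its first two derivatives are $O(k\delta)$ on $[-1/2,1/2]$. Hence $\Lambda'(\lambda)=y_*$ for some $\lambda$ in this interval.

Under $d\tilde P=e^{\lambda W^--\Lambda(\lambda)}dP$, the $\eta_i^-$ are independent with bounded third absolute moments. Their sum has mean $y_*$ and variance of order $k$. By the classical Berry-Esséen theorem [14, Chapter 5], its law is within $Ck^{-1/2}$ of the corresponding normal law in Kolmogorov distance. So $\tilde P(0<W^--y_*\le C_2)\ge k^{-1/2}$ for a large constant $C_2$. Therefore

$$P(W^->y_*)\ge ck^{-1/2}e^{\Lambda(\lambda)-\lambda y_*}\ge ck^{-1/2}e^{-t'^2/2-Ck\delta}\ge ce^{-Ck\delta}\bar\Phi(t'),$$

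where the last step uses $\sqrt k\le C(1+t')$. Since $k\delta>c_2$, the factor $c$ can be absorbed in the exponent. This proves (2.14). □

## 3 Main results

For $m\ge1$ and $t\ge0$, put $n_t=n/(1+t)^2$ and

$$\beta(m)=\frac1{\sqrt{mh}}+\frac1{\sqrt m}\sum_{k\le m}\frac{\varphi(k)}{\sqrt k},\qquad\gamma_n(t)=\beta(n_t)+\sum_{n_t<k\le n}\frac{\varphi(k)}k.$$

Equivalently,

$$\gamma_n(t)=\frac1{\sqrt{n_th}}+\sum_{k\le n}\frac{\varphi(k)}k\min\big(1,\sqrt{k/n_t}\big). \tag{3.1}$$

Thus $\gamma_n(t)$ is increasing in $t$, and $\gamma_n(t)\le(1+t)\beta(n)$.

**Theorem 3.1** *Let* (A₁)–(A₃) *hold. There are constants $c,C$, depending only on $\sup f$, $K$, $\varphi(\cdot)$ and $\sigma_1$, such that the following holds whenever $nh\ge C$. For $0\le t\le c\sqrt{nh}$ and either sign,*

$$\Big|\log\frac{P(\pm T_n>t)}{1-\Phi(t)}\Big|\le C(1+t)^2\gamma_n(t). \tag{3.2}$$

*For all real $t$,*

$$|P(T_n\le t)-\Phi(t)|\le C\Big(\frac1{\sqrt{nh}}+\frac1{\sqrt n}\sum_{k\le n}\frac{\varphi(k)}{\sqrt k}\Big)\exp\big\{-c\min\big(t^2,|t|\sqrt{nh}\big)\big\}. \tag{3.3}$$

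*Proof* Put

$$Y_i=\frac1{2\|K\|_\infty}\Big[K\Big(\frac{x-X_i}h\Big)-EK\Big(\frac{x-X_i}h\Big)\Big].$$

Then $|Y_i|\le1$ and $EY_i^2\le E|Y_i|\le Ch$. By Lemma 2.1 and (A₃),

$$EY_I^2\le C_1|I|h,\qquad EY_{(0,n]}^2\ge cnh. \tag{3.4}$$

Condition (A₃) gives no lower bound on subintervals. We therefore group the terms into blocks of comparable variance, a familiar device for nonstationary sums (see, for example, Hafouta [15]).

Let $\nu\ge\max(1,C_1)$ be a large constant. Going from left to right, close a block as soon as the $L^2$ norm of its sum reaches $\nu$. Attach any remainder to the last complete block, which exists because $nh$ is large. By (3.4), each block has length at least $\nu/h$. The sum over any initial segment of a block has norm at most $3\nu$.

Let $U,V$ be sums over adjacent intervals, each of norm at most $3\nu$. Remove the first $q=\lceil\sqrt\nu\rceil$ terms of $V$ and apply (2.1). This gives

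$$|EUV|\le3\nu q+6\nu(3\nu+q)\varphi^{1/2}(q)=o(\nu^2),\qquad\nu\to\infty,$$

uniformly in $n$ and $h$. So the block sums $\eta_1,\dots,\eta_N$, including the last, have variances between $(1-o(1))\nu^2$ and $9\nu^2$, and $E\eta_j\eta_{j+1}=o(\nu^2)$.

The mixing coefficient of $(\eta_j)$ at lag $d$ is at most $\varphi((d-1)\lceil\nu/h\rceil+1)$. By (A₂), the corresponding $\Theta$ in Lemma 2.1 tends to zero as $\nu\to\infty$. We can thus fix $\nu$ so that any $r$ consecutive blocks have a sum with variance in $[\nu^2r/2,10\nu^2r]$. In particular, $cnh\le N\le nh$.

A sum over any subinterval of $r$ consecutive blocks now has norm at most $C\sqrt r$. By Lemma 2.2, the variables $\xi_j=c\eta_j$, with $c$ small, satisfy (B₁) and (B₂).

To verify (B₃), let $\chi(u)=1$ for $u\le1$ and $\chi(u)=\varphi(\lceil u/(2h)\rceil)$ for $u>1$. The mixing coefficient of $(\xi_j)$ at lag $d$ is at most $\chi(d)$. Define

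$$\psi(u)=\tfrac23u^{-2/3}\int_0^u\chi(s)s^{-1/3}\,ds.$$

Since $\chi$ is nonincreasing, $\psi\ge\chi$ and $\psi$ satisfies (B₃). By Fubini's theorem, the quantity $\gamma$ of Lemma 2.5 satisfies

$$\gamma\le5\int_0^N\frac{\chi(s)}s\min\big(1,\sqrt{s/\mu}\big)\,ds.$$

Here $\mu$ is of order $n_th$. The range $s\le1$ contributes at most $C(n_th)^{-1/2}$. In the remaining range, substitute $s=2hu$ and compare with (3.1). This gives $\gamma\le C\gamma_n(t)$.

By (A₂), $\sum\varphi(k)/k<\infty$, and $n_t\ge n_th$. So (3.1) and dominated convergence show that $\gamma_n(t)$ is uniformly small when $n_th$ is large. This is the case for $0\le t\le t_*:=c\sqrt{nh}$, if $c$ is small and $nh$ is large. Lemma 2.5, applied to $(\xi_j)$ and $(-\xi_j)$, now gives (3.2).

For (3.3), it suffices by symmetry and continuity to treat $P(T_n>t)$ with $t\ge0$. We may assume that the right side of (3.2) is at most $(1+t^2)/4$ for $t\le t_*$. In this range,

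$$|P(T_n>t)-\bar\Phi(t)|\le C(1+t)^3\beta(n)e^{-t^2/4}.$$

For $t>t_*$, monotonicity gives $P(T_n>t)\le Ce^{-cnh}$. Iterating (B₁) gives $Ee^{|S|}\le2^N$, so also $P(T_n>t)\le2^{nh}e^{-ct\sqrt{nh}}$. Use the first bound for $t\le C_3\sqrt{nh}$ and the second beyond it, with $C_3$ large. We obtain

$$P(T_n>t)+\bar\Phi(t)\le Ce^{-ct\sqrt{nh}},\qquad t>t_*.$$

Halving $c$ produces an extra factor $C(nh)^{-1/2}\le C\beta(n)$. This proves (3.3). □

For the next theorem, put $\sigma^2(x)=f(x)\int K^2$ and $T_n^*=\sqrt{nh}\,(f_n(x)-Ef_n(x))/\sigma(x)$. With the convention $0\log(e/0)=0$, let

$$\rho(h)=h+\sum_{l\ge0}\min\Big\{2^lh,\ \varphi(2^l)\log\frac e{\varphi(2^l)}\Big\}.$$

Since $p\log(e/p)\le2\sqrt p$, condition (A₂) implies that $\rho(h)\to0$ as $h\to0$.

**Theorem 3.2** *Let* (A₁), (A₂) *and* (A₄) *hold. If $h\le c$, $nh\ge C$ and $0\le t\le c\sqrt{nh}$, then*

$$\Big|\log\frac{P(\pm T_n^*>t)}{1-\Phi(t)}\Big|\le C(1+t)^2\{\gamma_n(t)+\rho(h)\}.$$

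*For the same $n$ and $h$,*

$$\sup_{t\in\mathbb R}|P(T_n^*\le t)-\Phi(t)|\le C\{\beta(n)+\rho(h)\}.$$

*The constants depend only on $f$, $x$, $K$, $\varphi(\cdot)$ and $M_0$.*

*Proof* As in [1], a change of variables and (A₄) give

$$4\|K\|_\infty^2EY_i^2=h\sigma^2(x)+O(h^2),\qquad|EY_iY_j|\le Ch^2\quad(i\ne j).$$

Apply the decomposition (2.2) to $Y_1,\dots,Y_n$. For a pair $(A,B)$ of level $l$, the last bound gives $|EY_AY_B|\le C4^lh^2$.

For a second bound, let $s=\max(1,\sqrt{2^lh})$, and let $\mathcal F$ be generated by the observations up to the end of $A$. By (1.1), (3.4) and Lemma 2.2,

$$\begin{aligned}|E(Y_B\mid\mathcal F)|&\le\int|P(Y_B>y\mid\mathcal F)-P(Y_B>y)|\,dy\\&\le\int\min\{\varphi(2^l),Ce^{-c|y|/s}\}\,dy\le Cs\,\varphi(2^l)\log\frac e{\varphi(2^l)}.\end{aligned}$$

Also $E|Y_A|\le C\min(2^lh,\sqrt{2^lh})=C2^lh/s$. Hence $|EY_AY_B|\le C2^lh\,\varphi(2^l)\log(e/\varphi(2^l))$.

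Take the smaller of the two bounds and sum over the at most $2n2^{-l}$ pairs of each level. This yields

$$|nh\operatorname{Var}f_n(x)-\sigma^2(x)|\le C\rho(h).$$

So (A₃) holds for small $h$, and $T_n^*=rT_n$ for a number $r$ with $|r-1|\le C\rho(h)$. Apply Theorem 3.1 at $t/r$. The conclusions follow from the bounds $\gamma_n(t/r)\le C\gamma_n(t)$, $|\log\{\bar\Phi(t/r)/\bar\Phi(t)\}|\le C(1+t)^2|r-1|$ and $\sup_t|\Phi(t/r)-\Phi(t)|\le C|r-1|$. □

**Theorem 3.3** *Let $f$ and $K$ be as in* (A₁)*, with $K\ge0$ and with $f$ continuous and positive at $x$. Let $\varphi(k)\in[0,1]$ be nonincreasing with $\sum_j\varphi^{1/2}(2^j)<\infty$. There are constants $t_0\ge1$ and $c,\sigma_1>0$, depending only on $f$, $x$, $K$ and $\varphi(\cdot)$, with the following property.*

*Whenever $h\le c$ and $t_0\le t\le c\sqrt{nh}$, there is a pairwise independent sequence with common density $f$, satisfying* (1.1) *and* (A₃)*, such that*

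$$\mathcal E:=\max_\pm\sup_{0\le s\le t}\Big|\log\frac{P(\pm T_n>s)}{1-\Phi(s)}\Big|\ge c(1+t)^2\beta(n_t). \tag{3.5}$$

*For $t=t_0$, this sequence also satisfies $\sup_s|P(T_n\le s)-\Phi(s)|\ge c\beta(n)$.*

*Proof* For small $h$, both $EY_1^2$ and $EY_1^3$ lie between $ch$ and $Ch$. So any pairwise independent sample with density $f$ satisfies (A₃) with a fixed $\sigma_1$. Monotonicity of $\varphi$ gives

$$\varphi(\lceil m\rceil)\le C\beta(m),\qquad\beta(m')\le C\beta(m)\quad(m'\ge m\ge1). \tag{3.6}$$

*Construction.* Let $m=3^J$ be the largest power of three not exceeding $n_t$. By taking $c$ small, we make $mh$ as large as needed. Choose $\theta_0,\dots,\theta_{J-1}\in[0,1/5]$ so that

$$\sum_{j=i}^{J-1}\theta_j=\tfrac15\varphi(3^{i+1}),\qquad0\le i<J.$$

We define laws $P_j$ on $\mathbb R^{3^j}$ recursively, starting from the law $P_0$ with density $f$. Given $P_j$, let $\Sigma_j$ be the sum of the $Y_i$ over its coordinates, and let $U_j=(\operatorname{sgn}\Sigma_j-E\operatorname{sgn}\Sigma_j)/2$. Put

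$$P_{j+1}(dy_1,dy_2,dy_3)=\{1+\theta_jU_j(y_1)U_j(y_2)U_j(y_3)\}\,P_j(dy_1)P_j(dy_2)P_j(dy_3).$$

Since $|U_j|\le1$ and $EU_j=0$, this is a probability law. Under it, any two of the three parts are independent, each with law $P_j$. By induction, the coordinates are pairwise independent with density $f$.

Concatenating independent vectors does not increase their largest mixing coefficient at any lag. Multiplying a law by a density with values in $[1-\theta,1+\theta]$ changes probabilities by at most $\theta$, and conditional probabilities by at most $2\theta/(1-\theta)$. So each coefficient increases by at most $5\theta_j$ from $P_j$ to $P_{j+1}$. If $3^i\le k<3^{i+1}$ with $i<J$, the coefficient of $P_i$ at lag $k$ is zero. Hence that of $P_J$ is at most $5\sum_{j\ge i}\theta_j\le\varphi(k)$.

Our sequence consists of $\lfloor n/m\rfloor$ independent vectors with law $P_J$, followed by independent variables with density $f$. It is pairwise independent and satisfies (1.1).

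*The third moment.* By construction,

$$E\Sigma_j^2=3^jEY_1^2,\qquad E\Sigma_{j+1}^3=3E\Sigma_j^3+6\theta_j(E|\Sigma_j|/2)^3.$$

If $3^jh\ge1$, Lemma 2.2 gives $E\Sigma_j^4\le C(3^jh)^2$, and Hölder's inequality then gives $E|\Sigma_j|\ge c\sqrt{3^jh}$. Since $\sum_{3^jh<1}\sqrt{3^jh}\le C$, it follows that

$$E\Sigma_J^3\ge cmh\Big(1+\sqrt h\sum_{j<J}\theta_j3^{j/2}\Big).$$

Moreover,

$$\sum_{j<J}\theta_j3^{j/2}\ge c\sum_{i<J}3^{i/2}\sum_{j\ge i}\theta_j\ge c\sum_{3\le k\le m}\frac{\varphi(k)}{\sqrt k}.$$

So the standardized sum $T_m$ of the first $m$ terms, with the same $h$, satisfies $ET_m^3\ge c\beta(m)$.

*The Laplace transform.* Since $mh$ is large, (3.3) implies $|e^{-z^2/2}Ee^{zT_m}-1|\le C\beta(m)$ for $|z|\le1$. The Taylor series of this function starts with $z^3ET_m^3/6$. By Cauchy's estimates, there is $\lambda_0>0$ such that

$$\log Ee^{\lambda T_m}\ge\lambda^2/2+c\lambda^3\beta(m),\qquad0\le\lambda\le\lambda_0. \tag{3.7}$$

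For the remaining independent terms we use that, for $0\le\theta\le1$ and small $h$,

$$Ee^{\theta Y_1}\ge1+\tfrac12\theta^2EY_1^2+\tfrac16\theta^3EY_1^3\ge e^{\theta^2EY_1^2/2}.$$

Let $c_3$ be the constant in the exponent of (3.3), and take $u=t\min(\lambda_0,c_3/2)$. For $t\ge1$ we have $c\le u\sqrt{m/n}\le\lambda_0$ and $\lfloor n/m\rfloor\ge(1+t)^2/2$. Also $u/\sqrt{nEY_1^2}\le1$. Put $B=(1+t)^2\beta(n_t)$. Independence, (3.6) and (3.7) give

$$Ee^{uT_n}\ge e^{u^2/2+c_4B}. \tag{3.8}$$

*The tails.* We have

$$Ee^{uT_n}-e^{u^2/2}=\int ue^{us}\{P(T_n>s)-\bar\Phi(s)\}\,ds.$$

For $|s|\le t$, the expression in braces is at most $(e^{\mathcal E}-1)\bar\Phi(s)$. This range therefore contributes at most $(e^{\mathcal E}-1)e^{u^2/2}$. For $|s|>t$, (3.3) and (3.6) bound the expression by $CBe^{-c_3t|s|}$. This range contributes at most $CBe^{-c_3t^2/2}$, which is at most $c_4B/2$ if $t\ge t_0$ and $t_0$ is large. By (3.8),

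$$e^{\mathcal E}\ge e^{c_4B}-c_4B/2\ge e^{c_4B/2}.$$

This proves (3.5).

For $t=t_0$, (3.2) shows that all the probabilities in (3.5) are bounded below. Hence $\mathcal E\le C\sup_s|P(T_n\le s)-\Phi(s)|$. Since $B\ge c\beta(n)$ by (3.6), the last assertion follows. □

**Remark 3.1** In the setting of Theorem 3.3, $\beta(n)$ is the exact order of the worst Kolmogorov distance over sequences satisfying (1.1) and (A₃). By (3.6), $\gamma_n(t)\le C\beta(n_t)\log(2+t)$. So (3.2), as a bound on $[0,t]$ with $t\ge t_0$, is always optimal up to a factor $\log(2+t)$. If $\varphi(k)=k^{-\alpha}$ with any $\alpha>0$, then $\gamma_n(t)\le C\beta(n_t)$, and (3.2) is optimal up to a constant. These are worst-case statements: the sequence in Theorem 3.3 depends on $n$, $h$ and $t$, and need not be stationary.

**Remark 3.2** Let (A₁) and (A₃) hold, with $\varphi(k)=O(k^{-\alpha})$. The right side of (3.2) is then at most a constant times

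$$\frac{(1+t)^3}{\sqrt{nh}}+\begin{cases}0,&\alpha>1/2,\\(1+t)^3n^{-1/2}\log n_t,&\alpha=1/2,\\(1+t)^{2+2\alpha}n^{-\alpha},&0<\alpha<1/2.\end{cases}$$

The first line also applies whenever $\sum\varphi(k)/\sqrt k<\infty$. In that case, as $nh\to\infty$, $P(T_n>t)\sim1-\Phi(t)$ throughout the classical zone $0\le t=o((nh)^{1/6})$. For $\alpha<1/2$, this holds when also $t=o(n^{\alpha/(2+2\alpha)})$.

For $h=n^{-\vartheta}$ with $0<\vartheta<1$, and in the setting of Theorem 3.3, the rate $(nh)^{-1/2}$ holds uniformly over the class with $\varphi(k)=k^{-\alpha}$ if and only if $\alpha\ge(1-\vartheta)/2$. For the usual bandwidth $h=n^{-1/5}$, the threshold is $\alpha=2/5$.

**Remark 3.3** Under the hypotheses of Yang and Hu [1, Theorem 3.1], the uniform part of (3.3) is $O((nh)^{-1/2})=O(n^{-53/138})$, in place of $O(n^{-1/6}\log n\log\log n)$. In their Theorem 3.2, the additional term $h^\delta+h^{13(1-\delta)/5}$ is at best of order $h^{13/18}$. Theorem 3.2 above replaces it by $\rho(h)=O(h^{18/23}\log^{5/23}(1/h))$.
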